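\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Circle}{\mathbb{T}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Squared-Norm Empirical Process in Subspaces of Schatten Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a random point $X$ in the unit ball of an $m$-dimensional normed space, a theorem of Vu and Lei bounds the error of the empirical mean of $\norm{X-c}^2$, uniformly over $c$ in the ball, by a multiple of $\sqrt{m/n}$. In Hilbert space the dimension can be removed. We determine, up to factors $m^{o(1)}$, the best power of $m$ that is valid for all subspaces of the Schatten class $S_p$, $1\le p<\infty$. It is $1/2-1/p$ when $p$ is an even integer. For every other $p$ it is $1/2$, and it remains $1/2$ under every equivalent norm and for every estimator. The lower bound combines Reed--Muller codes with a gradual deformation of singular values. The upper bound rests on an inequality for noncommutative Lewis bases.
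\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$, and let $G$ be a countable class of functions with values in a Banach space $(B,\norm{\cdot})$. Put $d(g_1,g_2)=\bigl\lVert\norm{g_1(X)-g_2(X)}\bigr\rVert_{\psi_2}$, and let $\gamma_2$ denote the generic chaining functional. Building on \citet{Mendelson2010}, Vu and Lei obtained the following bound.

\begin{theorem}[\citealp{VuLei}]\label{thm:vl}
There are absolute constants $c_1,c_2,c_3$ such that, if $G$ is symmetric and $t\ge c_1$, then with probability at least $1-2\exp(-c_2t^{2/5})$,
\[
\sup_{g\in G}\Biggl|\frac1n\sum_{i=1}^n\norm{g(X_i)}^2-\E\norm{g(X)}^2\Biggr|
\le c_3t\Biggl\{\frac{\sup_{g\in G}\bigl\lVert\norm{g(X)}\bigr\rVert_{\psi_1}\gamma_2(G,d)}{\sqrt n}+\frac{\gamma_2^2(G,d)}{n}\Biggr\}.
\]
\end{theorem}

The only property of the norm used in its proof is the triangle inequality. This note asks how much can be gained from the geometry of $B$. We test the question on the translations $g(x)=x-c$, whose expected squared norm is the Fr\'echet function of $X$. For a finite-dimensional real normed space $E$, let
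\[
\rho_n(E)=\sup_{X}\ \E\sup_{c\in E,\ \norm{c}\le1}\Biggl|\frac1n\sum_{i=1}^n\norm{X_i-c}^2-\E\norm{X-c}^2\Biggr|,
\]
where $X$ ranges over the finitely valued random points of the unit ball of $E$. Let $\rho_n^*(E)\le\rho_n(E)$ be the corresponding minimax risk: the empirical mean is replaced by an arbitrary function of $c$ and the sample, and the infimum is taken over such functions. If $\dim E\le m$, a volume estimate gives $\gamma_2(G,d)\le C\sqrt m$ for the class of functions $\pm(x-c)$. Theorem~\ref{thm:vl} therefore yields
\begin{equation}\label{eq:vl}
\rho_n(E)\le C\min\bigl\{1,\sqrt{m/n}\bigr\}.
\end{equation}

In Hilbert space, expanding the square gives $\rho_n(E)\le C/\sqrt n$. The same rate holds in subspaces of $L_p$, $1\le p\le2$; see Section~\ref{sec:even}. One might expect at least a smaller power of $m$ in the Schatten class $S_p$, which is uniformly convex and uniformly smooth for $1<p<\infty$. We show that this happens exactly at the even integers. For fixed $1\le p<\infty$ and $m\to\infty$, uniformly in $n\ge m$,
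\begin{equation}\label{eq:main}
\sup_{E\subset S_p,\ \dim E\le m}\sqrt n\,\rho_n(E)=
\begin{cases}
m^{1/2-1/p+o(1)}&\text{if $p$ is an even integer,}\\
m^{1/2+o(1)}&\text{otherwise.}
\end{cases}
\end{equation}
Thus the exponent is $0$ at $p=2$ and $1/2$ at all nearby $p$. The lower bounds hold for $\rho_n^*$. They also hold for every equivalent norm on $S_p$, and even for norms whose distortion from the Schatten norm on $m\times m$ matrices is $m^{o(1)}$. Note that \eqref{eq:main} concerns the worst subspace of a given dimension. We do not determine the exponent for the space of all matrices of a given order.

Later bounds for quadratic processes improve the tail and the radius in Theorem~\ref{thm:vl} \citep{Dirksen,Mendelson2016}, but applied with the metric $d$ they again give \eqref{eq:vl}. For linear functionals on the unit ball, uniform convergence is governed by type \citep{MS}. \citet{Feldman} showed that specially constructed convex losses can require a sample proportional to the dimension. Here the loss is prescribed, and the example has to survive a change of norm.

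The closest precedent for \eqref{eq:main} is due to \citet{LW}. They showed that approximating the Schatten norm of a sparse $m\times m$ matrix in a data stream, to within a factor close to one, takes nearly $m$ bits if $p$ is not an even integer and about $m^{1-2/p}$ bits if it is. We take from them the idea of small blocks whose singular values detect a parity. Their bounds concern communication and memory and do not give \eqref{eq:main}. Our use of a locally decodable code to prescribe many signs at once follows the example of \citet{BNR}.

Throughout, $S_p$ and the space $\Mat_m$ of $m\times m$ matrices have complex entries and are regarded as real vector spaces, and $\norm{\cdot}_p$ is the Schatten norm. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line. Unless stated otherwise, $\eps$ is a uniformly distributed vector of signs. The next section reduces the lower bounds to the construction of certain finite configurations.

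\section{Random Signs}
The following lemma is a version of Assouad's argument for the supremum norm.

\begin{lemma}\label{lem:signs}
Let $x_1,\ldots,x_k$ and $c_\eps$, $\eps\in\{\pm1\}^k$, lie in the unit ball of $E$. Put $f_i(c)=\norm{x_i-c}^2-\norm{c}^2$ and
\[
\delta=\frac1k\sum_{i=1}^k\E\,\eps_if_i(c_\eps).
\]
Then $\rho_n^*(E)\ge\frac{\delta}{32}\min\{1,\sqrt{k/n}\}$ for every $n$.
\end{lemma}
\begin{proof}
Assume $\delta>0$ and let $\lambda=\frac14\min\{1,\sqrt{k/n}\}$. Given $\eps$, let $X=\xi x_I$, where $I$ is uniform on $\{1,\ldots,k\}$ and $\xi\in\{0,1\}$ has conditional mean $(1+\lambda\eps_I)/2$. Up to a term that does not depend on $\eps$, the Fr\'echet function of $X$ is $\frac{\lambda}{2k}\sum_i\eps_if_i(c)$.

Allow the estimator to observe all the pairs $(I_j,\xi_j)$, $j\le n$. Let $\eps'$ be a conditionally independent copy of $\eps$ given these data, and let $Z=\eps-\eps'$. By the triangle inequality,
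\begin{equation}\label{eq:bayes}
2\rho_n^*(E)\ge\frac{\lambda}{2k}\,\E\sup_{\norm c\le1}\Bigl|\sum_iZ_if_i(c)\Bigr|.
\end{equation}
Given the data, the $\eps_i$ are independent with means $\bar\eps_i=\tanh(N_i\operatorname{artanh}\lambda)$, where $N_i=\sum_{j:I_j=i}(2\xi_j-1)$. Since $\lambda^2n/k\le1/16$,
\[
\E\bar\eps_i^{\,2}\le4\lambda^2\E N_i^2\le4\lambda^2\bigl(n/k+\lambda^2n^2/k^2\bigr)\le1/2.
\]
Hence $\E|Z_i|=1-\E\bar\eps_i^{\,2}\ge1/2$, and this number is the same for all $i$. The $Z_i$ are conditionally independent and symmetric, so $Z$ has the law of $(\eta_i|Z_i|)_i$ for an independent uniform sign vector $\eta$. Taking $c=c_\eta$ shows that the expectation in \eqref{eq:bayes} is at least $k\delta/2$.
\end{proof}

\section{Codes and Cycles}
Let $\Circle$ be the unit circle. For $z\in\Circle^M$, write $|z-1|$ for the vector $(|z_a-1|)_{a\le M}$.

\begin{definition}
Two lists $z^+,z^-\in\Circle^M$ are \emph{$q$-adjacent} if the indices can be split into groups of the following two kinds. A group of the first kind is a single index at which the lists agree. On a group of the second kind, $z^+$ enumerates the $j$th roots of some $\zeta\in\Circle$ and $z^-$ enumerates the $j$th roots of $-\zeta$, where $j\ge q$. Both $j$ and $\zeta$ may depend on the group.
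\end{definition}

\begin{lemma}\label{lem:code}
Let $q\ge2$ be a power of two, $r\ge2$ an integer, $L=q^{r-1}$ and $k=\lceil q/r\rceil^{r-1}$. If $z^+,z^-\in\Circle^M$ are $q$-adjacent, then there are unitary matrices $U_1,\ldots,U_k$ and diagonal sign matrices $W_\eps$, $\eps\in\{\pm1\}^k$, all of order $ML$, with the following property. The singular values of $U_i-W_\eps$ are the entries of $|z^{\eps_i}-1|$, each repeated $L$ times.
\end{lemma}
\begin{proof}
We first recall how a Reed--Muller code is decoded along lines; see \citet{Yekhanin} for background. Let $\mathbb F$ be the field with $q$ elements and $\chi\colon\mathbb F\to\{\pm1\}$ a nontrivial additive character. Choose $A\subset\mathbb F$ of size $\lceil q/r\rceil$, and enumerate $\{1\}\times A^{r-1}$ as $v_1,\ldots,v_k$. Every function from $A^{r-1}$ to $\mathbb F$ is a polynomial of degree at most $(r-1)(|A|-1)\le q-1$. Homogenizing with the first variable, we obtain forms $P_\eps$ of degree $q-1$ on $\mathbb F^r$ with $\chi(P_\eps(v_i))=\eps_i$ for all $i$.

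The sum $\sum_{t\in\mathbb F}t^a$ is $0$ for $0\le a<q-1$ and $1$ for $a=q-1$. Therefore $\sum_tP_\eps(x+tv_i)=P_\eps(v_i)$ for every $x$. Thus the product of $w_\eps=\chi\circ P_\eps$ over each of the $L$ lines with direction $v_i$ equals $\eps_i$.

The matrices are direct sums over the groups. For a group of the first kind, with value $z$, take $U_i=zI_L$ and $W_\eps=I_L$. For a group of the second kind, add $(j-q)L$ points to $\mathbb F^r$, extend $w_\eps$ by $1$ on them, and take $W_\eps=\diag(w_\eps)$. To define $U_i$, distribute the new points equally among the lines with direction $v_i$ and arrange each enlarged line in a cycle. Form the resulting permutation matrix, and multiply one nonzero entry in each cycle by $\zeta$. On each cycle, the unitary matrix $W_\eps U_i$ has characteristic polynomial $t^j-\eps_i\zeta$. The conclusion follows from $U_i-W_\eps=W_\eps(W_\eps U_i-I)$.
\end{proof}

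\section{Amplification}
When $k\ge2$, the triangle inequality forces the two values of $\norm{U_i-W_\eps}_p$ in Lemma~\ref{lem:code} to be within a factor of three of each other. An equivalent norm could erase such a gap. We will instead join two very different lists by a short chain of adjacent pairs, so that every equivalent norm has to detect some link. The next lemma is the only step of the lower bound that excludes the even integers. Let $\sigma$ be the uniform probability measure on $\Circle$, and write $z=e^{\mathrm i\theta}$.

\begin{lemma}\label{lem:trig}
Suppose that $p\in[1,\infty)$ is not an even integer. For every $K\ge2$ and every integer $q\ge2$, there is a real polynomial $h=\sum_{j=q}^Ja_j\cos j\theta$, with $\sum_j|a_j|=1$ and $J\le(Kq)^C$, whose positive and negative parts satisfy
\[
I_+:=\int|z-1|^ph_+\,d\sigma\ge(Kq)^{-C},\qquad
I_-:=\int|z-1|^ph_-\,d\sigma\le I_+/K.
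\]
\end{lemma}
\begin{proof}
Let $s\ge0$ be the even integer with $s<p<s+2$. Fix a nonzero even Schwartz function $\phi\ge0$ whose Fourier transform $\hat\phi(\xi)=\int\phi(t)e^{-\mathrm it\xi}dt$ is supported in $[-1,1]$. Fix also a smooth real even function $\omega$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. As $\hat\phi$ is even, $\hat\phi(\xi)=P(\xi)+\xi^{s+2}R(\xi)$, where $P$ is an even polynomial of degree at most $s$ and $R$ is smooth. For an integer $\Lambda\ge2$, define $\psi=\phi-\psi_1-\psi_2$ by
\[
\hat\psi_1(\xi)=P(\xi)\,\omega(\xi/\Lambda),\qquad
\hat\psi_2(\xi)=\xi^{s+2}R(\xi)\,\omega(\Lambda\xi).
\]
Then $\hat\psi$ is real and even, is bounded by $C\Lambda^s$, and vanishes unless $1/\Lambda<|\xi|<2\Lambda$. The functions $\Lambda^{-s}\hat\psi_1(\Lambda\xi)$ and $\Lambda^{s+2}\hat\psi_2(\xi/\Lambda)$ are supported in $[-2,2]$, and each of their derivatives is bounded uniformly in $\Lambda$. By scaling,
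\[
\beta:=\int|t|^p\bigl(|\psi_1(t)|+|\psi_2(t)|\bigr)\,dt\le C\bigl(\Lambda^{s-p}+\Lambda^{p-s-2}\bigr).
\]
Both exponents are negative. The number $c_0=\int_{-1}^1|t/2|^p\phi(t)\,dt$ is positive because $\phi$ is analytic. We can therefore choose $\Lambda\le K^C$ so that $\beta\le c_0/(2K)$.

Let $Q=q\Lambda$ and $J=2Q\Lambda$. The image of $\psi(t)\,dt$ under $t\mapsto e^{\mathrm it/Q}$ has density $h_0=2\sum_{j=q}^J\hat\psi(j/Q)\cos j\theta$ with respect to $\sigma$. We have $|e^{\mathrm iu}-1|\le|u|$ for all real $u$, and $|e^{\mathrm iu}-1|\ge|u|/2$ for $|u|\le1$. Since $\phi\ge0$, it follows that
\[
\int|z-1|^p(h_0)_-\,d\sigma\le Q^{-p}\beta,\qquad
\int|z-1|^p(h_0)_+\,d\sigma\ge Q^{-p}(c_0-\beta)\ge Q^{-p}c_0/2.
\]
Divide $h_0$ by the sum of the absolute values of its coefficients, which is at most $CJ\Lambda^s$.
\end{proof}

For $y\in\Real^M$, put $|y|_p=(M^{-1}\sum_a|y_a|^p)^{1/p}$.

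\begin{lemma}\label{lem:chain}
Suppose that $p\in[1,\infty)$ is not an even integer. For every $D\ge1$ and every integer $q\ge2$, there is an integer $M\le(Dq)^C$ with the following property. If $\Phi$ is a permutation invariant norm on $\Real^M$ with $D^{-1}|y|_p\le\Phi(y)\le|y|_p$, then some $q$-adjacent lists $z^+,z^-\in\Circle^M$ satisfy
\[
\Phi(|z^+-1|)^2-\Phi(|z^--1|)^2\ge(Dq)^{-C}.
\]
\end{lemma}
\begin{proof}
We first construct a chain of measures. Apply Lemma~\ref{lem:trig} with $K=2(4D)^p$. Choose an integer $H\le(Dq)^C$ such that $\tau=1/(2H)$ satisfies $2^p\tau\le I_+/K$. For $0\le u\le1$, let
\[
\beta_u=\tfrac12\bigl(uh_++(1-u)h_-\bigr)\sigma+\Bigl(1-\tfrac\tau2-\tfrac12\int h_+\,d\sigma\Bigr)\delta_1,
\]
where $\delta_1$ is the point mass at $1$. Since $\int h_+\,d\sigma=\int h_-\,d\sigma\le1/2$, this is a positive measure of mass $1-\tau/2$. So $\mu_l=\frac\tau2\sigma+\beta_{l/H}$, $0\le l\le H$, are probability measures. With $b=(I_+/2)^{1/p}\ge(Dq)^{-C}$,
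\begin{equation}\label{eq:ends}
\int|z-1|^p\,d\mu_H\ge b^p,\qquad
\int|z-1|^p\,d\mu_0\le\tfrac12(2^p\tau+I_-)\le\Bigl(\frac b{4D}\Bigr)^p.
\end{equation}
Fix $1\le l\le H$ and put $u=(l-1/2)/H$. Then
\begin{equation}\label{eq:link}
\mu_l=\tfrac\tau2(1+h)\sigma+\beta_u,\qquad \mu_{l-1}=\tfrac\tau2(1-h)\sigma+\beta_u.
\end{equation}
Let $\sigma_{j,\zeta}$ be the uniform distribution on the $j$th roots of $\zeta$, and let $\nu_j=(1+\operatorname{sgn}(a_j)\cos\theta)\sigma$. If $\zeta$ has density $v$, then a uniformly chosen $j$th root of $\zeta$ has density $v(z^j)$. Therefore
\begin{equation}\label{eq:mixture}
(1\pm h)\sigma=\sum_j|a_j|\int\sigma_{j,\pm\zeta}\,d\nu_j(\zeta).
\end{equation}

Next we discretize. Given a positive measure $\nu$ of mass $w>0$ on $\Circle$ and an integer $N\ge0$, there are points $\zeta_1,\ldots,\zeta_N$ such that
\begin{equation}\label{eq:quad}
\Bigl|\int f\,d\nu-\sum_{a=1}^Nf(\zeta_a)\Bigr|\le2\pi+2|w-N|
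\end{equation}
whenever $|f|\le2$ and $f$ is $1$-Lipschitz for arc length. Indeed, rescale $\nu$ to have mass $N$, cut it into $N$ consecutive pieces of mass one, splitting atoms if needed, and pick a point in each piece.

For each $j$ with $a_j\ne0$, apply this to $M\tau|a_j|\nu_j/(2j)$, with $N_j$ the integer part of its mass. Each resulting point $\zeta$ contributes the $j$th roots of $\pm\zeta$ to lists $z^{l,\pm}$. Fill the remaining $M-\sum_jjN_j$ places of both lists with the points obtained from $M\beta_u$. The number of these places exceeds the mass of $M\beta_u$ by an amount between $0$ and $J^2$. The two lists are $q$-adjacent.

If $f$ is $1$-Lipschitz and $f(1)=0$, then \eqref{eq:quad} applies both to $f$ and to $\zeta\mapsto\int f\,d\sigma_{j,\pm\zeta}$. By \eqref{eq:link} and \eqref{eq:mixture}, the empirical measures of $z^{l,+}$ and $z^{l,-}$ are thus within $1$-Wasserstein distance $CJ^2/M$ of $\mu_l$ and $\mu_{l-1}$, respectively. Their images in $[0,2]$ under $z\mapsto|z-1|$ are then within $p$-Wasserstein distance $\eta=2(CJ^2/M)^{1/p}$. Choose $M\le(Dq)^C$ so that $\eta\le b/(8DH)$. This choice does not depend on $\Phi$.

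Finally, write $y^{l,\pm}=|z^{l,\pm}-1|$. The $p$-Wasserstein distance between the empirical measures of two vectors is the $|\cdot|_p$ distance between their increasing rearrangements. Together with \eqref{eq:ends}, this gives
\[
\Phi(y^{1,-})\le\frac b{4D}+\eta,\qquad
\Phi(y^{H,+})\ge\frac bD-\eta,\qquad
\bigl|\Phi(y^{l,+})-\Phi(y^{l+1,-})\bigr|\le2\eta\quad(l<H).
\]
Consequently
\[
\sum_{l=1}^H\bigl[\Phi(y^{l,+})-\Phi(y^{l,-})\bigr]\ge\frac{3b}{4D}-2H\eta\ge\frac b{2D}.
\]
Some term is at least $b/(2DH)$, and the corresponding difference of squares is at least $b^2/(2DH)^2\ge(Dq)^{-C}$.
\end{proof}

\section{Unitary Averaging}
We can now prove the main lower bound. Averaging over the unitary group produces a norm to which Lemma~\ref{lem:chain} applies. Lemmas~\ref{lem:code} and~\ref{lem:signs} then turn the resulting gap into an estimation error.

\begin{theorem}\label{thm:lower}
Suppose that $p\in[1,\infty)$ is not an even integer and $m\ge16$. Let $\norm{\cdot}$ be any norm on $\Mat_m$ with $D^{-1}\norm{A}_p\le\norm A\le\norm A_p$ for all $A$. Then $(\Mat_m,\norm{\cdot})$ has a subspace $E$ of dimension at most $m$ such that, for every $n$,
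\[
\rho_n(E)\ge\rho_n^*(E)\ge D^{-C}\exp\bigl(-C\sqrt{\log m\,\log\log m}\bigr)\min\bigl\{1,\sqrt{m/n}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{\log m\log\log m}$, let $q$ be a power of two in $[e^\lambda,2e^\lambda]$, and take $M$ from Lemma~\ref{lem:chain}. It suffices to obtain the bound $(Dq)^{-C}\min\{1,\sqrt{m/n}\}$. If $m<2Mq$, then $m\le(Dq)^C$ and a line will do: apply Lemma~\ref{lem:signs} with $k=1$, a unit vector $x_1$ and $c_\eps=-\eps x_1$, for which $\delta=2$.

Otherwise let $r\ge2$ be the largest integer with $2Mq^{r-1}\le m$, and let $L$ and $k$ be as in Lemma~\ref{lem:code}. We have $r-1\le(\log m)/\lambda$ and hence $\log r\le2\log\log m$. So $r^{r-1}\le e^{2\lambda}\le q^2$, and
\begin{equation}\label{eq:rate}
k\ge(q/r)^{r-1}\ge\frac m{2Mq^3}\ge(Dq)^{-C}m.
\end{equation}
Regard $\Mat_{ML}$ as a corner of $\Mat_m$. Let $V,V'$ be independent Haar unitary matrices of order $ML$, and put $T(A)=(ML)^{-1/p}VAV'$. The formula
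\[
\Phi(y)=\Bigl(\E_{V,V'}\bigl\lVert T(\diag(y)\otimes I_L)\bigr\rVert^2\Bigr)^{1/2}
\]
defines a norm that satisfies the hypotheses of Lemma~\ref{lem:chain}. Take the lists $z^\pm$ from that lemma and the associated matrices from Lemma~\ref{lem:code}, and set $x_i=T(U_i)$ and $c_\eps=T(W_\eps)$. These points have norm at most one. As the $W_\eps$ are real and diagonal, the points span a space $E$ of dimension at most $ML+k\le2ML\le m$.

The quantity $\E_{V,V'}\norm{T(A)}^2$ depends only on the singular values of $A$. It equals $\Phi(|z^{\eps_i}-1|)^2$ for $A=U_i-W_\eps$, and it does not depend on $\eps$ for $A=W_\eps$. The number $\delta$ of Lemma~\ref{lem:signs} therefore satisfies
\[
\E_{V,V'}\,\delta=\tfrac12\bigl[\Phi(|z^+-1|)^2-\Phi(|z^--1|)^2\bigr]\ge(Dq)^{-C}.
\]
Fix $V,V'$ for which $\delta$ is at least its mean, and apply Lemma~\ref{lem:signs} and \eqref{eq:rate}.
\end{proof}

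A negative power of $D$ is necessary in this theorem, since a multiple of the Frobenius norm is admissible when $D=m^{|1/2-1/p|}$.

\section{Even Exponents}\label{sec:even}
For even $p$, the $p$th power of the Schatten norm is a polynomial. To use this, we first pass from squares to $p$th powers. Let
\[
R_n(E)=\sup_{x_1,\ldots,x_n}\E\sup_c\Bigl|\sum_{i=1}^n\eps_i\norm{x_i-c}^p\Bigr|,
\]
where all points range over the unit ball of $E$. By Jensen's inequality, $R_n(E)$ is nondecreasing in $n$. Since $t\mapsto t^{2/p}$ is not Lipschitz at zero for $p>2$, the contraction principle has to be applied locally.

\begin{lemma}\label{lem:power}
For every $p\in[1,\infty)$ and every finite-dimensional normed space $E$,
\[
n\rho_n(E)\le C\bigl(R_n(E)+\sqrt n\bigr).
\]
\end{lemma}
\begin{proof}
Let $\varphi(t)=(1-t^2)_+-(1/4-t^2)_+$ and $r_l=2^{1-l}$. For $0\le t\le2$ we have $4-t^2=\sum_{l\ge0}r_l^2\varphi(t/r_l)$. By symmetrization and scaling, it is enough to show that, for arbitrary $x_1,\ldots,x_n\in E$,
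\begin{equation}\label{eq:local}
\E\sup_{c\in E}\Bigl|\sum_i\eps_i\varphi(\norm{x_i-c})\Bigr|\le C\bigl(R_n(E)+\sqrt n\bigr).
\end{equation}
Only the indices in $I(c)=\{i:\norm{x_i-c}<1\}$ contribute. Choose $c_1,c_2,\ldots$ successively, for as long as possible, so that $I(c_s)$ is a largest nonempty set of this form that is disjoint from the earlier ones. Then $|I(c_s)|\le n/s$. Assign each $c$ with $I(c)\ne\emptyset$ to the first $s$ for which $I(c)$ meets $I(c_s)$. For such $c$ we have $|I(c)|\le n/s$, $\norm{c-c_s}\le2$, and $\norm{x_i-c_s}\le3$ for all $i\in I(c)$.

Let $Y_s$ be the supremum in \eqref{eq:local} restricted to the points assigned to $s$. The function $\varphi(t)-3/4$ is a Lipschitz function of $t^p$ that vanishes at zero. Translating by $c_s$, dividing by $3$, and using the contraction principle \citep[Theorem 4.12]{LT}, we get $\E Y_s\le C(R_n(E)+\sqrt n)$. The coefficient vectors in $Y_s$ have Euclidean length at most $\sqrt{n/s}$. The subgaussian concentration of Rademacher suprema \citep[Theorem 4.7]{LT} thus gives $\E(Y_s-\E Y_s)^4\le Cn^2/s^2$. Hence
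\[
\E\max_sY_s\le\max_s\E Y_s+\Bigl(\sum_sCn^2/s^2\Bigr)^{1/4}\le C\bigl(R_n(E)+\sqrt n\bigr).\qedhere
\]
\end{proof}

For $1\le p\le2$, there is a map $\Theta$ from $L_p$ to a Hilbert space with $\Theta(0)=0$ and $|\Theta(x)-\Theta(c)|^2=\norm{x-c}^p$ \citep{Schoenberg}. So $R_n(E)\le4\sqrt n$ for $E\subset L_p$, which gives the rate quoted in the introduction.

The next lemma supplies coordinates for a subspace of $S_p$. The basis is the noncommutative analogue of that of \citet{Lewis}; see \citet{TJ} and \citet{NPS}. What we need in addition is the inequality \eqref{eq:hs}.

\begin{lemma}\label{lem:lewis}
Let $p\ge4$ be an even integer and $E$ an $m$-dimensional space of real symmetric matrices. Then $E$ has a basis $T_1,\ldots,T_m$ with the following two properties. First, the Euclidean norm of $u\in\Real^m$ satisfies $|u|\le m^{1/2-1/p}\norm{\sum_au_aT_a}_p$. Second, if $1\le s\le p/2$, $\theta_t\ge0$ and $\sum_{t=1}^s\theta_t=1-s/p$, then all complex matrices $W_1,\ldots,W_s$ satisfy
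\begin{equation}\label{eq:hs}
\sum_{a_1,\ldots,a_s}\bigl|\tr(T_{a_1}W_1\cdots T_{a_s}W_s)\bigr|^2\le\prod_{t=1}^s\norm{W_t}_{1/\theta_t}^2.
\end{equation}
\end{lemma}
\begin{proof}
After compressing to the orthogonal complement of the common kernel of $E$, we may assume that $\Sigma=\sum_aT_a^2$ is invertible for every basis. Choose a basis that maximizes $\log|\det(T_1,\ldots,T_m)|-p^{-1}\tr\Sigma^{p/2}$, where $\det$ is a volume form on $E$. Differentiating along $T_a+tT_b$ gives
\begin{equation}\label{eq:lewis}
\tr(T_aT_b\Sigma^{p/2-1})=\delta_{ab}.
\end{equation}
In particular $\tr\Sigma^{p/2}=m$. For $c=\sum_au_aT_a$, H\"older's inequality gives $|u|^2=\tr(c^2\Sigma^{p/2-1})\le m^{1-2/p}\norm c_p^2$.

Let $\mathcal K$ be the set of $(\alpha,\beta,\theta)\in\Real^s\times\Real^s\times[0,1]^s$ for which \eqref{eq:hs} holds when each $T_{a_t}$ is replaced by $\Sigma^{\alpha_t}T_{a_t}\Sigma^{\beta_t}$. This set is convex, by complex interpolation. Indeed, let the parameters be affine functions of $z$ with values in $\mathcal K$ at $z=0$ and $z=1$. Let $0<x<1$, and let $W_t=O_t|W_t|$ be polar decompositions with $\norm{W_t}_{1/\theta_t(x)}=1$. Put $W_t(z)=O_t|W_t|^{\theta_t(z)/\theta_t(x)}$, taking powers on the support, or $W_t(z)=W_t$ if $\theta_t(x)=0$. The vector of traces is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$. Its Euclidean norm is at most one on the boundary, because imaginary powers of $\Sigma$ are unitary and can be absorbed into the $W_t(z)$. The three lines theorem gives the same bound at $x$.

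We exhibit two families of points in $\mathcal K$. They come from the identities
\begin{equation}\label{eq:peel}
\sum_a\norm{T_a\Sigma^{-1/2}Y}_2^2=\norm Y_2^2=\sum_a\norm{Y\Sigma^{-1/2}T_a}_2^2,
\end{equation}
and from the fact that, with $\gamma=(p-2)/4$, each of the systems $(T_a\Sigma^\gamma)_a$ and $(\Sigma^\gamma T_a)_a$ is orthonormal by \eqref{eq:lewis}. Fix $v\in\{1,\ldots,s\}$, and let $e_v$ be the corresponding unit vector.
\begin{enumerate}
\item[(i)] Take $\theta=e_v$ and $(\alpha_t,\beta_t)=(0,-1/2)$ for all $t$. To verify the inequality, rotate the trace so that $W_v$ is last, and factor $W_v=W'W''$ with $\norm{W'}_2\norm{W''}_2=\norm{W_v}_1$. Split off $W''$ by the Cauchy--Schwarz inequality. Then remove the factors before $W'$ from left to right, using operator norms and \eqref{eq:peel}.
\item[(ii)] Take $\theta=e_v/2$, distinguish one position $t$, and give it the exponents $(\gamma,0)$ or $(0,\gamma)$. Rotate the trace so that this position is first. Give the other positions the exponents $(0,-1/2)$ if they now precede $W_v$, and $(-1/2,0)$ if they follow it. By Bessel's inequality, the sum over $a_t$ is at most the squared Frobenius norm of the product of the other factors. Remove these from both ends, using operator norms and \eqref{eq:peel}, until only $W_v$ remains.
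\end{enumerate}

Now let $\theta$ be as in the statement, and choose one of these points at random. Select $v$ with probability $\theta_v/(1-s/p)$. Independently, use (i) with probability $1-2s/p$, and use (ii) with probability $2/p$ for each choice of the distinguished position. The mean of the third component is then $\theta$. Let $\pi_t$ and $\pi_t'$ be the probabilities that position $t$ receives $(-1/2,0)$ and $(0,-1/2)$, so that $\pi_t+\pi_t'=1-2/p$. When $t$ is distinguished, choose between $(\gamma,0)$ and $(0,\gamma)$ in the proportion $\pi_t:\pi_t'$. Since $(2/p)\gamma/(1-2/p)=1/2$, both $\alpha_t$ and $\beta_t$ have mean zero. By convexity, $(0,0,\theta)\in\mathcal K$.
\end{proof}

Inequality \eqref{eq:hs} controls only half of the factors in a word of length $p$. The following lemma shows that this is enough. Its proof adapts the idea of \citet{KdW} of encoding a vector in several copies of a quantum state, and ends with the trace exponential argument for matrix series \citep{Oliveira,Tropp}. Related bounds for sums of random tensors appear in \citet{BGJLR}.

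\begin{lemma}\label{lem:tensor}
Let $F_1,\ldots,F_n$ be real $j$-linear forms on $\Real^m$, $j\ge1$, and let $\mathcal U$ be a subset of the Euclidean ball of radius $\sqrt\ell$, where $\ell\ge1$ is an integer. Suppose that, whenever a vector $u\in\mathcal U$ is inserted into all but at most $\lceil j/2\rceil$ arguments of some $F_i$, the squares of the coefficients of the remaining form sum to at most one. This includes the condition $|F_i(u,\ldots,u)|\le1$. Then
\[
\E\sup_{u\in\mathcal U}\Bigl|\sum_i\eps_iF_i(u,\ldots,u)\Bigr|\le2^{j+1}\sqrt{nj\ell\log(m+2)}.
\]
\end{lemma}
\begin{proof}
Let $e_0,\ldots,e_{m+1}$ be the standard basis of $\Real^{m+2}$, and define the unit vector
\[
\Psi_u=\Bigl[2^{-1/2}\Bigl(e_0+\ell^{-1/2}\sum_{a=1}^mu_ae_a+(1-|u|^2/\ell)^{1/2}e_{m+1}\Bigr)\Bigr]^{\otimes\ell}.
\]
For $1\le a\le m$, let $b_a$ be $2\ell^{-1/2}$ times the sum, over the $\ell$ tensor factors, of $e_0e_a^T$ acting on that factor. Direct computation gives $\langle\Psi_u,b_a\Psi_u\rangle=u_a$. The Gram matrices of $(b_a\Psi_u)_a$ and $(b_a^T\Psi_u)_a$ are, respectively,
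\[
(1+1/\ell)uu^T\preceq2uu^T\qquad\text{and}\qquad2I+(1-1/\ell)uu^T\preceq2(I+uu^T).
\]
Put $s=\lceil j/2\rceil$, $\Omega_u=\Psi_u^{\otimes j}$, and
\[
A_i=\sum_{a_1,\ldots,a_j=1}^mF_i(e_{a_1},\ldots,e_{a_j})\,b_{a_1}\otimes\cdots\otimes b_{a_s}\otimes b_{a_{s+1}}^T\otimes\cdots\otimes b_{a_j}^T.
\]
Then $\langle\Omega_u,A_i\Omega_u\rangle=F_i(u,\ldots,u)$ and
\[
|A_i\Omega_u|^2\le2^j\bigl\langle F_i,\bigl[(uu^T)^{\otimes s}\otimes(I+uu^T)^{\otimes(j-s)}\bigr]F_i\bigr\rangle\le4^j,
\]
as one sees by expanding the product and applying the hypothesis to each term. In the same way, $|A_i^T\Omega_u|^2\le4^j$. So the symmetric matrices $H_i=(A_i+A_i^T)/2$, of order $N=(m+2)^{j\ell}$, satisfy $|H_i\Omega_u|\le2^j$.

For $\lambda>0$, let $Y_\pm=\sum_i(\pm\lambda\eps_iH_i-\lambda^2H_i^2/2)$. We have $\E\exp(\lambda\eps_iH_i-\lambda^2H_i^2/2)\preceq I$, so $n$ applications of the Golden--Thompson inequality give $\E\tr e^{Y_\pm}\le N$. Moreover, for every $u\in\mathcal U$,
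\[
\lambda\Bigl|\sum_i\eps_iF_i(u,\ldots,u)\Bigr|\le\log\bigl(\tr e^{Y_+}+\tr e^{Y_-}\bigr)+\lambda^2n4^j/2.
\]
Take the supremum and then expectations, and optimize over $\lambda$. This gives the bound $2^j\sqrt{2n\log(2N)}$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:even}
Let $p\ge2$ be an even integer. For every subspace $E\subset S_p$ of dimension at most $m$ and every $n$,
\[
\rho_n(E)\le Cm^{1/2-1/p}\sqrt{\frac{\log(m+2)}n}.
\]
Conversely, for any norm on $\Mat_m$ with $D^{-1}\norm A_p\le\norm A\le\norm A_p$, the space $E$ of real diagonal matrices satisfies
\[
\rho_n^*(E)\ge2^{-9}D^{-3}m^{-1/p}\min\bigl\{1,\sqrt{m/n}\bigr\}.
\]
\end{theorem}
\begin{proof}
For the upper bound we may assume that $p\ge4$, and by Lemma~\ref{lem:power} it suffices to bound $R_n(E)$. Compressions to finite corners are contractions that converge to the identity uniformly on the unit ball of $E$, so we may assume that $E$ consists of finite matrices. Passing to the Hermitian dilation and then to its real form repeats every singular value four times. After rescaling, we may therefore assume that these matrices are real and symmetric. We may also assume that $\dim E=m$.

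Write $c=\sum_au_aT_a$ in the basis of Lemma~\ref{lem:lewis}. On the unit ball, $|u|^2\le\ell:=\lceil m^{1-2/p}\rceil$. Expand $\norm{x_i-c}_p^p=\tr(x_i-c)^p$ into the signed traces of $2^p$ words. The word $x_i^p$ contributes at most $\sqrt n$ to $R_n(E)$. The trace of a word with $j\ge1$ letters $c$ is the value at $(u,\ldots,u)$ of a $j$-linear form, with one argument for each such letter.

If all arguments equal $u$, this form is bounded by one, by H\"older's inequality. If $s$ arguments are left free, where $1\le s\le\lceil j/2\rceil\le p/2$, its coefficients are $\tr(T_{a_1}W_1\cdots T_{a_s}W_s)$. Here $W_t$ is a product of $n_t\ge0$ letters $x_i$ and $c$, and $\sum_tn_t=p-s$. Since $\norm{W_t}_{p/n_t}\le1$, inequality \eqref{eq:hs} with $\theta_t=n_t/p$ verifies the hypothesis of Lemma~\ref{lem:tensor}. Summing over the words gives $R_n(E)\le C\sqrt{n\ell\log(m+2)}$, as required.

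For the converse, let $x_1,\ldots,x_m$ be the diagonal matrix units, $t=m^{-1/p}/(8D)$, and $c_\eps=-t\sum_i\eps_ix_i$. The symmetry $\eps\mapsto-\eps$ gives $\E\eps_i\norm{c_\eps}^2=0$. The function $\varphi(v)=\norm{vx_i+t\sum_{l\ne i}\eps_lx_l}^2$ is convex, with $\varphi(0)\le1/(64D^2)$ and $\varphi(1-t)\ge36/(64D^2)$. Its slope to the right of $1-t$ is therefore at least $1/(2D^2)$, and
\[
\E\eps_i\norm{x_i-c_\eps}^2=\tfrac12\E\bigl[\varphi(1+t)-\varphi(1-t)\bigr]\ge\frac t{2D^2}.
\]
Apply Lemma~\ref{lem:signs} with $k=m$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:even}, together with \eqref{eq:vl}, prove \eqref{eq:main}. Since rescaling a norm changes neither $\rho_n$ nor $\rho_n^*$, they also determine how much a change of norm can achieve.

\begin{corollary}
Let $1\le p<\infty$, and let $B$ be $S_p$ with an equivalent norm. Let $\kappa(B)$ be the infimum of the numbers $\kappa$ for which
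\[
\sup_{n,\,E}\ \frac{\sqrt n\,\rho_n(E)}{(\dim E)^\kappa}<\infty,
\]
where $E$ ranges over the nonzero finite-dimensional subspaces of $B$. If $p$ is not an even integer, then $\kappa(B)=1/2$, the exponent given by Theorem~\ref{thm:vl}. If $p$ is an even integer, then $\kappa(B)\ge1/2-1/p$, with equality for the Schatten norm itself. The same statements hold with $\rho_n^*$ in place of $\rho_n$.
\end{corollary}

\begin{thebibliography}{99}
\bibitem[Bandeira et al.(2024)]{BGJLR}
A.~S. Bandeira, S.~Gopi, H.~Jiang, K.~Lucca and T.~Rothvoss (2024). A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633.

\bibitem[Bri\"et et al.(2012)]{BNR}
J.~Bri\"et, A.~Naor and O.~Regev (2012). Locally decodable codes and the failure of cotype for projective tensor products. \emph{Electron. Res. Announc. Math. Sci.} 19.

\bibitem[Dirksen(2015)]{Dirksen}
S.~Dirksen (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20.

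\bibitem[Feldman(2016)]{Feldman}
V.~Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Kerenidis and de Wolf(2004)]{KdW}
I.~Kerenidis and R.~de Wolf (2004). Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. System Sci.} 69.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lewis(1978)]{Lewis}
D.~R. Lewis (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63.

\bibitem[Li and Woodruff(2016)]{LW}
Y.~Li and D.~P. Woodruff (2016). On approximating functions of the singular values in a stream. \emph{Proc. 48th ACM Symposium on Theory of Computing}. arXiv:1604.08679.

\bibitem[Mendelson(2010)]{Mendelson2010}
S.~Mendelson (2010). Empirical processes with a bounded $\psi_1$ diameter. \emph{Geom. Funct. Anal.} 20.

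\bibitem[Mendelson(2016)]{Mendelson2016}
S.~Mendelson (2016). Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126.

\bibitem[Mendelson and Schechtman(2004)]{MS}
S.~Mendelson and G.~Schechtman (2004). The shattering dimension of sets of linear functionals. \emph{Ann. Probab.} 32.

\bibitem[Naor et al.(2020)]{NPS}
A.~Naor, G.~Pisier and G.~Schechtman (2020). Impossibility of dimension reduction in the nuclear norm. \emph{Discrete Comput. Geom.} 63.

\bibitem[Oliveira(2010)]{Oliveira}
R.~I. Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15.

\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44.

\bibitem[Tomczak-Jaegermann(1980)]{TJ}
N.~Tomczak-Jaegermann (1980). Finite-dimensional subspaces of uniformly convex and uniformly smooth Banach lattices and trace classes $S_p$. \emph{Studia Math.} 66.

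\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

\bibitem[Vu and Lei(2013)]{VuLei}
V.~Q. Vu and J.~Lei (2013). Squared-norm empirical process in Banach space. arXiv:1312.1005.

\bibitem[Yekhanin(2012)]{Yekhanin}
S.~Yekhanin (2012). Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.} 6.
\end{thebibliography}

\end{document}
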